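# Using Search Topology Without Computing $h^+$: Tight Bounds for Acyclic Causal Graphs with Invertible Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The success of delete-relaxation planners is commonly explained by the topology of the optimal relaxation heuristic $h^+$. Where exit distance is bounded by a constant, hill-climbing reaches the goal after polynomially many evaluations of $h^+$. But each evaluation is **NP**-hard. We determine what the explanation is worth without such an oracle, in the class where Hoffmann connected topology to structure: unary operators, invertible transitions, and an acyclic causal graph.

The answer depends on $r$, the largest number of variables without a goal value on a causal graph path ending in a goal variable. For fixed $r$ and a fixed exit distance bound, a solvable task with $F$ facts can be solved in polynomial time with $O(F^{r+1})$ steps, however deep its causal graph is. Unless **P** = **NP**, the exponent cannot be lowered, and for unbounded $r$ no polynomial-time algorithm finds an explicit plan at all. Both lower bounds hold for tasks that have plans of linear length, no local minima, and exit distance at most 1, as in Logistics.

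Good topology is also hard to recognize. Unless **P** = **NP**, the exit distance bound of the TorchLight tool has the optimal exponent at every fixed causal graph depth. For STRIPS domain files with equality and only two state variables, boundedness of exit distance is undecidable inside the class. Absence of local minima becomes undecidable once a single action schema is irreversible.

## 1. Introduction

Why does ignoring delete lists work so well? Hoffmann (2005) gave a topological answer. In many benchmarks, a state with smaller $h^+$ value is always a constant number of steps away. The enforced hill-climbing search of FF (Hoffmann & Nebel, 2001) would therefore solve these domains in polynomial time, if it had access to $h^+$. Later, Hoffmann (2011) traced part of this behavior to causal graphs. He proved that $h^+$ has no local minima when operators are unary, transitions are invertible, and the causal graph is acyclic. We call such tasks *basic*. His TorchLight tool builds on this result, and also derives exit distance bounds.

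Two links are missing from this account. The first leads from topology to algorithms. Computing $h^+$ is **NP**-hard (Bylander, 1994), so a guarantee about $h^+$ is not yet a guarantee about any planner. The second leads from structure to topology. TorchLight's bounds are exponential in causal graph depth, and they concern one task at a time. The hand-made proofs give small constants for entire domains. How much of that can be automated?

We settle the first question for basic tasks, in terms of one parameter. Call a variable *free* if the goal does not mention it. The *free depth* $r$ is the largest number of free variables on a causal graph path ending in a goal variable. With $F$ denoting the number of facts, our main result is:

> *For solvable basic tasks with fixed free depth $r\ge1$ and a fixed exit distance bound $K\ge1$, plans of length $O(F^{r+1})$ can be found in polynomial time. Finding plans of length $F^{r+1-\varepsilon}$ is **NP**-hard for every $\varepsilon>0$.*

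The upper bound turns a property of $h^+$ into an algorithm that never evaluates $h^+$. It also holds for $r=0$, where it gives plans of linear length at any causal graph depth.

The lower bound shows where the topological explanation stops. Without a bound on $r$, finding any explicit plan is **NP**-hard. The hard tasks have all the favorable properties that these analyses identify in Logistics: acyclic causal graph, invertible transitions, no dead ends, no local minima, and exit distance at most 1. They also have plans of length at most $2F$.

For the second question we obtain two limits. At fixed depth $d$, TorchLight certifies exit distance $O(F^d)$. We show that it is **NP**-hard to tell exit distance at most 1 from exit distance at least $F^{d-\varepsilon}$. At the level of domain files with equality, no complete analysis exists, even for one vehicle and one switch.

Section 2 gives the background, Section 3 an example, and Section 4 a synopsis. Section 5 presents the algorithm, Section 6 the lower bounds, and Section 7 the results on domain files. Sections 8 and 9 discuss related work and conclude. The main text gives constructions and proof outlines; full proofs are in Appendix A.

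## 2. Background

A *task* $(X,s_I,s_G,O)$ consists of variables $x$ with finite domains $D_x$, an initial state, a partial state as the goal, and operators with preconditions and effects. A *fact* is a variable-value pair, and $F=\sum_x|D_x|$. By $s[x:=c]$ we denote $s$ with the value of $x$ replaced by $c$. A *plan* is an explicitly listed operator sequence leading from $s_I$ to a goal state.

In the *relaxation*, operators add their effects and old values remain true. The length of a shortest relaxed plan for $s$ is $h^+(s)$. Each step of such a plan adds a new fact, so $h^+(s)\le F$ whenever $h^+(s)$ is finite.

Let $0<h^+(s)<\infty$. The *exit distance* $ed(s)$ is one less than the length of a shortest path from $s$ to a state with smaller $h^+$ value, or $\infty$ if there is none. This agrees with Hoffmann's definition, since $h^+$ drops by at most 1 per step. The state $s$ is a *local minimum* if $h^+$ increases somewhere along every such path. The exit distance of a task is the maximum of $ed(s)$ over its reachable states with $0<h^+(s)<\infty$, or 0 if there are none. A solvable task with exit distance at most $K$ has a plan of length at most $(K+1)F$.

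**Definition 1.** *A task is* basic *if all of the following hold:*

1. *Every operator $e$ is a transition of one variable $x$ from a value $c$ to a value $c'$, under a condition $\mathrm{cond}(e)$ on other variables.*
2. *Every such transition has an inverse, from $c'$ to $c$, whose condition is a subset of $\mathrm{cond}(e)$.*
3. *The causal graph is acyclic. It has an arc $(y,x)$ whenever some transition of $x$ has a condition on $y$.*

A unary operator without a precondition on its own variable can be split into one transition per start value. The *depth* of a basic task is the number of arcs on a longest causal graph path. "Ancestor" always means proper ancestor in the causal graph. Every operator sequence in a basic task can be undone by applying the inverses in reverse order.

We use two known properties. The first underlies the classical algorithms for such tasks (Williams & Nayak, 1997; Helmert, 2006). The second is a case of the argument behind Hoffmann's (2011) basic result.

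**Lemma 1.** *In a basic task:*

*(a) A state is reachable iff each of its facts is reachable in the relaxation.*

*(b) For every state $s$ and goal variable $y$, we have $h^+(s[y:=s_G(y)])\le h^+(s)$.*

## 3. An Illustrative Example

A courier must walk down a corridor with many doors. Each door names a few guards, and each guard patrols a corridor of his own. A door opens if one of the guards it names stands at the end that the door specifies. Thus guards are Boolean variables and doors are clauses.

If the guards stand at a satisfying assignment, the courier walks straight through. Otherwise he must call some guard from one end to the other, and he must do so again each time the clauses repeat. Now put doors into the guards' corridors too, controlled by a second group of guards, and so on. With a satisfying assignment, the groups take their places one after another and the plan is short. Without one, the effort is multiplied at each level.

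Suppose we are told that exit distance is small. Does that help?

It does if every guard has a goal position. By Lemma 1(b), $h^+$ is smallest when the guards are at their goals. From there, only the courier can make progress. So the next door must be passable with the guards close to their goals, and we know where to place them.

If the guards are free, there is still a best place for them, but we are not told where it is. We will show that $h^+$ can be made to point to a satisfying assignment from every state in which one is needed. The topology is then excellent, and it is useless to anyone who cannot solve the formula.

## 4. Synopsis of Technical Results

Table 1 summarizes the results on basic tasks. The numbers $K,r,d$ and $\varepsilon>0$ are fixed, except where $r$ is said to be unbounded.

| Problem | Achievable in polynomial time | **NP**-hard |
|---|---|---|
| Find a plan, given exit distance $\le K$ and free depth $r$ | Length $O(F^{r+1})$ (Theorem 1) | Length $F^{r+1-\varepsilon}$, for $K,r\ge1$ (Theorem 2a) |
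| The same, with $r$ unbounded | – | Any explicit plan, for $K\ge1$ (Theorem 2b) |
| Bound the exit distance, at depth $d\ge1$ | $O(F^d)$ (Hoffmann, 2011) | Telling $\le1$ from $\ge F^{d-\varepsilon}$ (Theorem 3) |

Table 1: Upper and lower bounds for solvable basic tasks.

All three hardness results come from one construction. Theorem 4, on domain files, is independent of it.

## 5. Planning Without the Heuristic

Fix $K$. We identify the transitions that can be enabled quickly while the goal variables they depend on rest at their goals. The following definition proceeds through the variables in topological order.

**Definition 2.** *A state $t$ is $x$-normal if $t(y)=s_G(y)$ for every goal ancestor $y$ of $x$, and $t(u)\in R_u$ for every free ancestor $u$ of $x$.*

*A transition $e$ of $x$ is* cheap *if there are an $x$-normal state $t$ and a sequence $\pi$ of at most $K$ transitions of ancestors of $x$, such that $\pi$ is applicable in $t$ and establishes $\mathrm{cond}(e)$.*

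*By $R_x$ we denote the set of values reachable from $s_I(x)$ along cheap transitions.*

The inverse of a cheap transition is cheap, so any two values in $R_x$ are connected by cheap transitions.

Our algorithm computes the sets $R_x$. It then moves the goal variables to their goals, in topological order and along cheap transitions. To take a cheap transition, it recursively brings the free ancestors to their values in $t$, applies $\pi$, takes the transition, and undoes the preparation.

**Theorem 1.** *Fix $K\ge0$. Given a solvable basic task with exit distance at most $K$ and free depth $r$, the algorithm returns a plan of length at most*
$$(2K+1)\,F\,(2F+1)^r .$$
*Its runtime is polynomial in the size of the task and the length of the plan.*

The length bound holds because the recursion calls only free variables. Goal ancestors are displaced by at most $K$ steps and then returned.

Topology is needed to show that cheap transitions suffice. Suppose $s_G(x)\notin R_x$. Among the $x$-normal states in which $x$ lies in $R_x$ and all other goals hold, take one that minimizes $h^+$. Its exit path moves $x$ and the free ancestors of $x$ only along cheap transitions. Resetting the other goal variables afterwards does not increase $h^+$. We obtain a better state of the same kind, a contradiction. The details are in Appendix A.1.

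The algorithm is sound on every basic task. If it fails, then the task is unsolvable or its exit distance exceeds $K$.

## 6. Hiding a Formula Behind Small Benches

The guards of Section 3 do not yet give a small exit distance. An optimal relaxed plan may move one guard and then use both of his positions, ignoring the satisfying assignments altogether. We must make this unattractive in every state, including states where the guards are halfway along their corridors.

We do so with a reward placed *behind* the courier's doors. A relaxed plan can collect the reward in full only if it brings every group of guards to a satisfying assignment. A real plan need not collect it, and can walk past it on benches of length 1.

### 6.1 The Construction

Let $\varphi$ be a CNF formula with variables $1,\dots,n$ and non-empty clauses $C_1,\dots,C_m$. We assume that the clauses include $v\vee\neg v$ for each variable $v$. For integers $r\ge1$ and $M\ge2$, set
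$$\ell=Mm,\qquad J=rn\ell+2,\qquad W=rJm(n+1).$$
The task $\Pi(\varphi,r,M)$ has three kinds of variables. Every edge below can be crossed in both directions, under the same condition.

**Guards.** For each *level* $i=1,\dots,r$ and each $v$, there is a variable $y_{i,v}$ whose values form a line $0,\dots,\ell$. The literal $v$ *holds at level $i$* if $y_{i,v}=\ell$, and $\neg v$ holds at level $i$ if $y_{i,v}=0$.

A line *checks level $i$* if its edges are labeled by $M$ consecutive blocks $C_1,\dots,C_m$, and an edge can be crossed iff some literal of its clause holds at level $i$. This takes one operator per literal and direction. The lines at level 1 have no conditions. The lines at level $i>1$ check level $i-1$.

**Reader.** The variable $\rho$ has the values $(i,j,\lambda)$, where $1\le i\le r$, $1\le j\le J$, and $\lambda$ is a literal. Any two values are joined by an edge without conditions.

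**Courier.** The values of $z$ begin with a line $0,\dots,\ell$ that checks level $r$. The value $\ell$ is the first of $W+1$ *junctions*, and consecutive junctions are joined by a *gate*. For each $i$, $j$ and clause $C$ there are $n+1$ gates, said to belong to *group* $(i,j)$. Each such gate offers two ways across:

- a *detour* of two edges without conditions, through a midpoint of its own;
- for each literal $\lambda\in C$, a *shortcut* of one edge, requiring that $\rho=(i,j,\lambda)$ and that $\lambda$ holds at level $i$.

Initially all guards and the courier are at 0, and the reader has an arbitrary value. The only goal is to have $z$ at the last junction.

The task is basic, its depth and free depth are both $r$, and $F=O(r^2n^2m^2M)$. All facts are reachable in the relaxation. By Lemma 1(a), all states are reachable and the task is solvable, whether or not $\varphi$ is satisfiable.

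**Proposition 1.** *If $\varphi$ is satisfiable, then $\Pi(\varphi,r,M)$ has no local minima and has exit distance at most 1.*

Suppose the courier is still on his line. Each group of gates then costs a relaxed plan at least $n$ reader values or detours. It costs exactly $n$ only if the plan reaches a model of $\varphi$ at the group's level. Missing a model at one level thus incurs a penalty in $J$ groups, which outweighs moving every guard. The current state cannot offset this penalty, because the reader holds only one value at a time. Hence $h^+$ essentially measures the distance to a nearest model at each level, and some move always reduces it. Once the courier reaches the gates, each detour reduces $h^+$ within two steps.

**Proposition 2.** *From any plan for $\Pi(\varphi,r,M)$ with fewer than $M^{r+1}$ steps, a model of $\varphi$ can be computed in time polynomial in the sizes of the task and the plan.*

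The reason is that crossing a block of clauses either exhibits a model, or makes some guard one level down walk his entire line. Both propositions are proved in Appendix A.2.

### 6.2 Consequences

Let $\mathcal L$ be the class of solvable basic tasks in which all states are reachable and exit distance is at most 1. These tasks have no local minima, and they have plans of length at most $2F$.

**Theorem 2.** *Unless **P** = **NP**:*

*(a) For fixed $r\ge1$ and $\varepsilon>0$, no polynomial-time algorithm finds a plan of length at most $F^{r+1-\varepsilon}$ for every task in $\mathcal L$ of free depth $r$.*

*(b) No polynomial-time algorithm finds a plan for every task in $\mathcal L$.*

Membership in $\mathcal L$ can be guaranteed by construction. For example, start from formulas whose models encode a non-trivial factor of a given composite number. The resulting domain lies entirely in $\mathcal L$, and a polynomial-time planner for it would factor integers.

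It also follows that no efficient substitute for $h^+$ can preserve its topology, whether or not the substitute is based on ignoring deletes.

**Corollary 1.** *Let $h$ be a polynomial-time heuristic whose values are polynomially bounded natural numbers, with $h=0$ exactly in goal states. Unless **P** = **NP**, there is no constant $K$ such that, in all tasks of $\mathcal L$, every non-goal state is within $K$ steps of a state with smaller $h$ value.*

Indeed, enforced hill-climbing with such a heuristic would contradict Theorem 2(b).

Consider next static analysis. On a basic task, TorchLight's bound (Hoffmann, 2011, Theorem 4) is at most a sum over the causal graph paths into a goal variable. Each path contributes the product of the domain sizes of its other variables. At depth $d$, the bound is therefore at most $1+F+\dots+F^d$. Hoffmann observed that it can overestimate exponentially. Unless **P** = **NP**, every sound polynomial-time analysis must overestimate by essentially as much.

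**Theorem 3.** *Fix $d\ge1$ and $\varepsilon>0$. Among solvable basic tasks of depth $d$, it is **NP**-hard to distinguish those with exit distance at most 1 from those with exit distance at least $F^{d-\varepsilon}$.*

## 7. Analyzing Domain Files

The hand-made proofs cover all instances of a domain at once. We now show that this cannot be automated completely, even when every instance has a tiny state space.

A *vehicle file* is a STRIPS domain file with equality and constants *home* and *depot*, of the following form:

- There are two state variables: the position of a vehicle, which is an object, and a Boolean switch.
- The static predicates are unary, except for one binary predicate.
- Move schemas change the position, subject to static atoms and (in)equalities.
- Two further schemas turn the switch on and off when the vehicle is at the depot.

The goal is to have the switch on and the vehicle at home. Every finite set of objects containing the constants, with any static facts and any values of the two variables, is an instance. After static facts are removed, the causal graph is a single arc. If each move schema comes with its reverse, all instances are basic.

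**Theorem 4.**

*(a) For vehicle files in which each move schema comes with its reverse, it is $\Sigma^0_2$-complete to decide whether exit distance is bounded by a constant over all instances.*

*(b) If one move schema may lack its reverse, it is $\Pi^0_1$-complete to decide whether all instances are free of local minima.*

The exit distance of an instance in (a) is the road distance from home to the depot, if that is finite. We define the roads so that they follow the computation of a counter machine. Any instance that encodes computations incorrectly receives a direct road. For (b), the last road of a halting computation is made one-way. The proof is in Appendix A.3.

By (b), no computable function of the file bounds the size of a smallest instance with a local minimum. Testing small instances therefore cannot be made complete. By (a), no sound and effective proof system can establish all true claims of boundedness, or all true claims of unboundedness.

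## 8. Related Work

The closest works are those of Hoffmann (2005, 2011), whose definitions we use. The first obtains polynomial runtime assuming an oracle for $h^+$, and studies the transfer to FF's heuristic empirically. The second constructs exit paths in basic tasks, with length exponential in the depth. Theorem 1 needs no oracle and replaces depth by free depth. Theorem 3 shows that the exponent in TorchLight's bound is not an artifact of its method.

Moving one variable at a time, with recursive calls to establish conditions, is a classical technique (Williams & Nayak, 1997; Helmert, 2006; Chen & Giménez, 2010). Solving goals one by one through small local changes is the idea behind the width notions of Chen and Giménez (2007). Our contribution here is to derive the existence of suitable local changes from exit distance.

Jonsson and Bäckström (1998) separated plan existence from plan generation using tasks whose plans are all exponentially long. Giménez and Jonsson (2008) showed how to produce such plans in compact macro form. Theorem 2 concerns explicit plans, as produced by state space search, and it does not exclude compact representations of very long plans. Its tasks, however, have plans of linear length that hill-climbing under $h^+$ finds directly.

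Several parts of our reduction have precedents. Walking a variable along a sequence of clauses is standard in hardness proofs for causal graphs. Nested traversals appear in the work of Domshlak and Dinitz (2001) and in Hoffmann's (2011) Example 6. Enforcing consistency by counting the literals a relaxed plan uses goes back to Bylander (1994). The new element is the combination of optional gates and a single reader, which controls $h^+$ in all states at once.

Theorem 4(a) is a planning counterpart of the undecidability of Datalog boundedness (Gaifman, Mairson, Sagiv, & Vardi, 1993), and its proof is in the same tradition. For planning width, another measure used to explain why benchmarks are easy, hardness of approximation was recently shown by Nguyen (2026).

## 9. Conclusion

In basic tasks, a constant exit distance yields an efficient planner when the causal graph has few free variables on each path. Without that restriction it does not, unless **P** = **NP**. The exponent $r+1$ describes the transition exactly. Thus the position of the goals in the causal graph, which plays no role in the absence of local minima, governs the worst-case value of a small exit distance.

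Our algorithm is limited to basic tasks, and our hard tasks use large variable domains and benches of length 1. We do not know whether Theorem 2(b) holds for exit distance 0, for bounded domain size, or for causal graphs of bounded treewidth. A polynomial-time algorithm in any of these cases would be a further way to use the topology of $h^+$ without computing it.

## Appendix A. Technical Details and Proofs

### A.1 Planning Without the Heuristic

*Proof of Lemma 1.* (a) Necessity is clear. For sufficiency, let $A_x$ be the set of values of $x$ reachable in the relaxation, and order the variables $x_1,x_2,\dots$ topologically. We show by induction on $i$ that any two assignments in $A_{x_1}\times\dots\times A_{x_i}$ are connected by moves of these variables.

Any two values in $A_{x_i}$ are joined by a path of transitions whose conditions lie in the sets $A_{x_j}$ with $j<i$; this uses invertibility. Follow the path, establishing each condition by the induction hypothesis. Finally use the hypothesis once more to set the earlier variables.

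(b) Take a shortest relaxed plan for $s$; if there is none, the claim is trivial. Its transitions on a variable $x$ form a tree rooted at $s(x)$ that spans the attained values of $x$. The tree of $y$ contains $s_G(y)$. Replace the transitions on the path from $s(y)$ to $s_G(y)$ by their inverses, which roots this tree at $s_G(y)$.

Now execute the trees in topological order, each from its root outwards. The same facts are attained as before, and no new condition has been introduced. This is a relaxed plan of the same length for $s[y:=s_G(y)]$. □

Let $\mathrm{rank}(x)$ be the largest number of free variables other than $x$ on a causal graph path ending in $x$. A free ancestor of $x$ has smaller rank than $x$, and goal variables have rank at most $r$. Set $L_j=(2K+1)(2F+1)^j$.

**Lemma 2.** *Let $s$ be $x$-normal, and let $e$ be a cheap transition of $x$ from $s(x)$ to $c$. Then $s[x:=c]$ can be reached from $s$ in at most $L_{\mathrm{rank}(x)}$ steps.*

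*Proof.* We use induction on $j=\mathrm{rank}(x)$. Let $t$ and $\pi$ witness that $e$ is cheap. The states $s$ and $t$ agree on the goal ancestors of $x$.

For each free ancestor $u$, both $s(u)$ and $t(u)$ lie in $R_u$. Move $u$ from the former to the latter along a simple path of cheap transitions. The induction hypothesis applies to each of these transitions: an $x$-normal state is $u$-normal, and changing only $u$, within $R_u$, preserves $x$-normality. Over all $u$ there are at most $F$ such transitions, each taking at most $L_{j-1}$ steps. If $j=0$ there are none.

The current state now agrees with $t$ on all ancestors of $x$. Apply $\pi$ and then $e$. Undo $\pi$, which is possible because no ancestor of $x$ has a condition on $x$. Finally return the free ancestors to their values in $s$, in the same way as before.

The result is $s[x:=c]$. The number of steps is at most $2K+1$ if $j=0$, and at most $2K+1+2FL_{j-1}\le L_j$ otherwise. □

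**Lemma 3.** *In a solvable basic task with exit distance at most $K$, we have $s_G(x)\in R_x$ for every goal variable $x$.*

*Proof.* Suppose $s_G(x)\notin R_x$. Let $\Sigma$ be the set of reachable $x$-normal states $s$ in which $s(x)\in R_x$ and all goal variables other than $x$ have their goal values. By Lemma 1(a), $\Sigma$ contains the state obtained from $s_I$ by setting those variables to their goals.

Choose $s\in\Sigma$ with minimum $h^+$ value. It is not a goal state. It is solvable, because the path from $s_I$ to $s$ can be undone. So there is a path of at most $K+1$ steps from $s$ to a state $s'$ with $h^+(s')<h^+(s)$.

Let $w$ be $x$ or a free ancestor of $x$, and let $e$ be a transition of $w$ on this path. The state $s$ is $w$-normal. At most $K$ steps precede $e$. Those among them that move ancestors of $w$ form a sequence that is applicable in $s$ and establishes $\mathrm{cond}(e)$. Hence $e$ is cheap. Since $s(w)\in R_w$, it follows that $s'(w)\in R_w$.

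Obtain $s''$ from $s'$ by resetting all goal variables other than $x$ to their goals. This state is reachable by Lemma 1(a), so $s''\in\Sigma$. By Lemma 1(b), $h^+(s'')\le h^+(s')<h^+(s)$. This contradicts the choice of $s$. □

*Proof of Theorem 1.* To test whether a transition $e$ of $x$ is cheap, enumerate the sequences $\pi$ of at most $K$ transitions of ancestors of $x$. Regress $\mathrm{cond}(e)$ through $\pi$. This either fails or gives a partial state, and $\pi$ works exactly in the states extending it. Whether one of these is $x$-normal can be checked variable by variable. For fixed $K$, all sets $R_x$ and all witnesses are thus found in polynomial time.

By Lemma 3, each goal variable has a simple path of cheap transitions to its goal. Treat the goal variables in topological order, executing each transition by Lemma 2. When $x$ is treated, its goal ancestors are at their goals and all free variables have their initial values, so the state is $x$-normal. There are at most $F$ transitions in total, each taking at most $L_r$ steps. □

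### A.2 The Lower Bounds

*Proof of Proposition 1.* Let $s$ be a non-goal state. We distinguish two cases.

*Case 1: the courier is at a junction or a midpoint.* Let $s'$ be $s$ with the courier placed at the next junction. From an optimal relaxed plan for $s$, remove all moves of $z$ whose target is not beyond that junction. At least one move is removed. No other variable has a condition on $z$, so what remains is a relaxed plan for $s'$. Hence $h^+(s')\le h^+(s)-1$.

From a midpoint, $s'$ is one step away. From a junction, it is two steps away along the detour, and the intermediate state has value at most $h^+(s')+1\le h^+(s)$. So $ed(s)\le1$ and $s$ is not a local minimum.

*Case 2: the courier is at a position $p<\ell$ of his line.* For a tuple $a=(a_1,\dots,a_r)$ of models of $\varphi$, let
$$\mathrm{dist}(s,a)=\sum_{i,v}\bigl|s(y_{i,v})-\ell\,a_i(v)\bigr|\ \le\ rn\ell .$$
Let $\iota(s,a)=1$ if $s(\rho)=(i,j,\lambda)$ with $\lambda$ true in $a_i$, and $\iota(s,a)=0$ otherwise. We claim that, whenever $s(z)=p\le\ell$,
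$$h^+(s)=(\ell-p)+W+rJn+\min_a\bigl(\mathrm{dist}(s,a)-\iota(s,a)\bigr).\tag{1}$$

For "$\le$", fix $a$. Move the guards to the ends specified by $a$, level by level. This is possible because each $a_i$ satisfies every clause. Let the reader attain the $rJn$ values $(i,j,\lambda)$ with $\lambda$ true in $a_i$, which takes $rJn-\iota(s,a)$ moves. In the relaxation, the courier can now finish his line and take a shortcut at every gate.

For "$\ge$", take an optimal relaxed plan. Facts true in $s$ count as attained. Say that a gate is *detoured* if its far junction is first attained from its midpoint. Otherwise that junction is first attained by one of the gate's shortcuts. Let $w(i,j)$ be the number of attained reader values of the form $(i,j,\lambda)$, plus the number of detoured gates in group $(i,j)$. Counting the moves of the courier, the reader and the guards, the plan has length at least
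$$(\ell-p)+W+\Bigl(\sum_{i,j}w(i,j)-1\Bigr)+(\text{number of guard moves}).\tag{2}$$

Say that a model is *reached at level $i$* if each of its literals holds at level $i$ at some point of the relaxed plan. We show:

> (∗) $w(i,j)\ge n$. If $w(i,j)=n$, then the attained reader values of group $(i,j)$ are exactly the literals of a model reached at level $i$.

Assume $w(i,j)\le n$. For each clause, one of its $n+1$ gates in the group is not detoured. So the clause contains a literal $\lambda$ such that $(i,j,\lambda)$ is attained and $\lambda$ holds at level $i$ at some point. The clauses $v\vee\neg v$ supply such a literal for every variable. These $n$ literals already exhaust $w(i,j)$, so no other reader value of the group is attained. Hence they satisfy every clause, which proves (∗).

Suppose that no model is reached at some level. Then (∗) and (2) give length at least $(\ell-p)+W+rJn+J-1$. Since $J-1>rn\ell$, this exceeds the upper bound already proved. So a model is reached at every level.

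Let $(i_0,j_0)$ be the group of $s(\rho)$. Choose a reached model $a_i$ for each level $i$. If $w(i_0,j_0)=n$, let $a_{i_0}$ be the model given by (∗), so that $\iota(s,a)=1$. Otherwise $w(i_0,j_0)\ge n+1$. In both cases,
$$\sum_{i,j}w(i,j)-1\ \ge\ rJn-\iota(s,a).$$
The guards make at least $\mathrm{dist}(s,a)$ moves. Inserting both estimates into (2) proves (1).

Now let $a$ attain the minimum in (1). If $\mathrm{dist}(s,a)>0$, take the lowest level $i$ at which some guard is not at its specified end, and move that guard one step towards it. The move is applicable, since $i=1$ or level $i-1$ stands at the model $a_{i-1}$. If $\mathrm{dist}(s,a)=0$, then level $r$ stands at a model and the courier can advance. By (1), either move reduces $h^+$. So $ed(s)=0$. □

*Proof of Proposition 2.* For a level $i\le r$ and a time interval $I$ of the plan, define the assignment $a_{i,I}$ to make $v$ true iff $y_{i,v}=\ell$ at some time in $I$. There are polynomially many such assignments, and we test them all. Suppose that none is a model. We show that the plan has at least $M^{r+1}$ steps.

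Regard the courier's line as level $r+1$. We claim that an interval in which a variable of level $i$ visits both 0 and $\ell$ contains at least $M^i$ steps. For $i=1$ this holds because $\ell\ge M$.

Let $i>1$, and follow the variable from one end to the other. The times at which it first reaches the successive block boundaries delimit $M$ intervals with no steps in common. In each such interval $I$, it crosses all edges of one block. So every clause has a literal that holds at level $i-1$ at some time in $I$.

Some clause is false under $a_{i-1,I}$. Its literal that held during $I$ cannot be positive, by the definition of $a_{i-1,I}$. So this literal is $\neg v$, for some $v$ that $a_{i-1,I}$ makes true. Then $y_{i-1,v}$ visits both 0 and $\ell$ during $I$. By induction, $I$ contains at least $M^{i-1}$ steps, which proves the claim.

Every plan takes the courier from 0 to $\ell$, so the claim applies with $i=r+1$. □

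*Proof of Theorems 2 and 3.* We may assume $\varepsilon<1$. Fix $r$, with $r=d$ for Theorem 3. Since $F=O(n^2m^2M)$, we can choose $M$ polynomial in the size of $\varphi$ such that
$$M^{r+1}\ge2F^{r+1-\varepsilon}.$$
The task $\Pi(\varphi,r,M)$ can then be built in polynomial time.

If $\varphi$ is satisfiable, the task is in $\mathcal L$ by Proposition 1. By Proposition 2, any plan of length at most $F^{r+1-\varepsilon}$ yields a model. Running an algorithm as in Theorem 2(a) up to its polynomial time bound would therefore decide satisfiability.

If $\varphi$ is unsatisfiable, every plan has at least $M^{r+1}$ steps. The exit distance $K$ of the task then satisfies $(K+1)F\ge M^{r+1}$, so $K\ge2F^{r-\varepsilon}-1\ge F^{r-\varepsilon}$. This proves Theorem 3.

For Theorem 2(b), take $M=2$ and let $r$ be the size of $\varphi$. The task still has polynomial size. For all sufficiently large formulas, a polynomial-time algorithm outputs fewer than $2^{r+1}$ steps. So Propositions 1 and 2 again let us decide satisfiability. □

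### A.3 Domain Files

The move schemas of a vehicle file define a road graph on the objects of each instance. Let $D$ be the distance from home to the depot in this graph.

**Lemma 4.** *If all roads are two-way, the maximum exit distance over all states of an instance is $D$ when $D$ is finite, and 0 otherwise.*

*Proof.* With the switch on, $h^+$ is the distance to home, so $ed=0$ wherever it is defined. With the switch off and the vehicle at $c$, $h^+$ is 1 plus the number of edges of a smallest tree containing $c$, home and the depot. This is infinite if $D$ is, so assume $D<\infty$.

If $c$ is a leaf of that tree other than home or the depot, moving along the tree reduces $h^+$. Otherwise the tree is a path from home through $c$ to the depot. Writing $\delta$ for road distance, minimality gives
$$\delta(c,\text{home})+\delta(c,\text{depot})\le\delta(c,\text{home})+D .$$
So at most $D$ moves and one switch operation lead to a state of value $D$. Every state with the switch off has value at least $D+1$. Hence $ed\le D$.

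The state with the vehicle at home and the switch off has value exactly $D+1$. Improving on it requires turning the switch on, which takes at least $D+1$ steps. So its exit distance is $D$. □

*Proof of Theorem 4.* Both properties are decidable for a single instance. This places (a) in $\Sigma^0_2$ and (b) in $\Pi^0_1$.

For hardness, we use deterministic counter machines (Minsky, 1967). An instruction either increments a counter, or tests it for zero and decrements it if it is non-zero. There is one halting state, which has no instruction. Halting on only finitely many inputs is $\Sigma^0_2$-complete, and halting on no input is $\Pi^0_1$-complete (Rogers, 1967).

We may assume that the machine starts in a state $q_0$ that it never re-enters, with the input in counter 1 and all other counters zero. We may also assume that it first transfers counter 1 to counter 2, ending with a zero test. Its runtime on input $n$ then satisfies $t(n)\ge n$.

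*The file.* There are unary predicates $Q_q$ for the machine states, called labels, $N_i$ for the counters, and $Z$. The binary predicate is $E$. Call $a$ an *$i$-value* of $o$ if $E(o,a)$ and $N_i(a)$. Objects in $N_i$ represent numbers: $Z$ marks zero, and the $i$-value of a number is its successor. A *node* is an object other than home and the depot that has a label, and an $i$-value for each $i$.

A node $o'\ne o$ *follows* a node $o$ if their labels and values are related as the instruction at the label of $o$ prescribes. For the counter concerned, with old value $a$ and new value $a'$, this means $E(a,a')$ for an increment, $E(a',a)$ for a decrement, and $a=a'$ with $Z(a)$ for a successful zero test. All other values agree.

An instance has a *defect* if it contains any of the following:

1. an object with two labels, or with two $i$-values for some $i$;
2. two objects in $N_i$ with a common $i$-value, or an object in $N_i$ with an $i$-value marked $Z$;
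3. two nodes with the same label and the same values.

Roads join:

- home and the depot, if the instance has a defect;
- home and every node labeled $q_0$ whose values for the counters other than 1 are marked $Z$;
- every node and the nodes following it;
- every halting node and the depot.

Each condition is a finite disjunction of existentially quantified conjunctions of static atoms and (in)equalities. Each disjunct gives a move schema and its reverse, with the quantified variables as additional parameters. The last kind of road needs just one such pair.

*The distance $D$.* An instance with a defect has $D=1$. Consider an instance without defects and with $D<\infty$, and take a shortest path home, $o_0,\dots,o_k$, depot. Each node has at most one follower, and the halting node $o_k$ has none. Arguing backwards from $o_k$, we see that $o_{j+1}$ follows $o_j$ for every $j$.

The initial transfer leads the value of counter 1 through some number $n$ of predecessors to an object marked $Z$. The other counters start at objects marked $Z$. As there are no defects, every value along the path thus represents a unique natural number, and all zero tests are correct. So the path is the halting run on input $n$, and $D=t(n)+2$.

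Conversely, suppose the machine halts on $n$. Take a chain of numbers for each counter and one node for each configuration of this run. This instance has no defect, and $D=t(n)+2$.

*(a)* By Lemma 4 and $t(n)\ge n$, exit distance is bounded over all instances iff the machine halts on only finitely many inputs.

*(b)* Remove the schema leading from the depot back to a halting node.

Suppose the machine halts on some input. In the corresponding instance, start at home with the switch off. This state has a finite $h^+$ value but no plan, since the depot cannot be left. Without local minima we could reduce $h^+$ repeatedly down to 0, so a local minimum exists.

Suppose instead that the machine halts on no input. With the switch on, $h^+$ is the distance to home and there are no local minima. It remains to consider states with the switch off and finite $h^+$, where the vehicle can reach both home and the depot.

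Without a defect, the depot cannot be left. So home would be connected to a halting node by two-way roads, which gives a halting run as above. Hence there are no such states.

With a defect, home and the depot are joined in both directions. Then $h^+$ equals 2 plus the distance to the nearer of the two. Moving towards that location, continuing to the depot if necessary, and turning the switch on never increases $h^+$, and the last step reduces it. So no instance has a local minimum. □
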